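# Sharp turn-rate bounds for circle-based max-consensus target interception in static and switching digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast $n$ constant-speed pursuers must be able to turn in order to intercept a stationary target simultaneously by max-consensus. We consider laws that obey the *circle rule*: a pursuer whose circular time-to-go exceeds those of all its out-neighbours flies its circle through the target. The leader is assumed to be globally reachable, and $\tau_0$ denotes the smallest initial time-to-go.

On static digraphs, with initial times-to-go in $[\tau_0,2\tau_0]$ and lead angles in $[1/8,1/4]$, the line-and-circle law of Singh, Rao and Tripathy has a worst-case turn rate of $2^{2^{n+O(1)}}/\tau_0$. Among all laws that obey the circle rule, with arbitrarily small lead angles allowed, the least sufficient turn rate is $(\sqrt{3n}+o(1))/\tau_0$. An explicit memoryless law attains this value. The same law needs only $(1+o(1))\sqrt{3n}/\tau_0$ on switching digraphs in which the leader stays globally reachable, however short the dwell times are.

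## I. Introduction

A team of constant-speed pursuers can synchronise its impact times only by steering. The usefulness of a cooperative guidance law therefore depends on the lateral acceleration it commands, and on how this demand grows with the team.

Simultaneous interception has been achieved by varying the gain of proportional navigation [2], and by max-consensus combined with geometrical rules [3]. Singh, Rao and Tripathy [1] apply max-consensus to the circular time-to-go of [4]. In their law, a pursuer flies straight if it senses a later neighbour, and otherwise flies its circle through the target. They obtain simultaneous interception on static and switching digraphs with a globally reachable leader, and leave the limitation of lateral acceleration for future work.

More recently, the authors of [5] impose a curvature limit and run max-consensus on Dubins times over undirected graphs. Their sufficient condition for time-optimal arrival adds up one catch-up time for each follower. The authors of [6] agree on the arrival time before the flight and do not model a turn-rate limit. Limits on scalability are known for linear consensus networks [7], [8]. To our knowledge, no lower bound that grows with the team size is available for the turn rate in the framework of [1].

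We retain the circle rule of [1] and ask how much can be gained by redesigning everything else. The contributions are the following.

i. *Cost of lines and circles:* On a directed path, every law that obeys the circle rule and steers between the line and the circle can be forced to use a doubly exponential turn rate. The law of [1] satisfies an upper bound of the same form (Theorem 1).

ii. *A limit for all manoeuvres:* No law that obeys the circle rule and a turn-rate limit $\Omega$ can guarantee simultaneous interception on a directed path if $(\Omega\tau_0)^2\le 3n-6\ln n-12$. The example uses small nonzero lead angles (Theorem 2).

iii. *A matching law:* An explicit law succeeds on every static digraph with a globally reachable leader if $(\Omega\tau_0)^2\ge 3n+37$ (Theorem 3). Under switching that keeps the leader globally reachable, $(\Omega\tau_0)^2\ge 3n+37n^{3/4}$ suffices (Theorem 4).

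Secs. II and III fix the notation and the problem, and Sec. IV describes the guidance laws. Secs. V and VI treat static and switching graphs. Sec. VII evaluates the bounds numerically, and Sec. VIII concludes.

## II. Preliminaries

The pursuers are the nodes $1,\dots,n$ of a digraph, where $n\ge2$. An edge $(i,j)$ means that $i$ senses $j$, and $j$ is then an *out-neighbour* of $i$. Self-loops are omitted. A node is *globally reachable* if every other node has a directed path to it.

A *switching digraph* has a fixed node set and an edge set that changes finitely often in each bounded interval. No minimum dwell time is assumed.

We write $x_+=\max\{x,0\}$ and denote by $\mathcal P_n$ the directed path
$$n-1\to n-2\to\cdots\to1\to n .$$

## III. Problem statement

Pursuer $i$ is a unicycle with constant speed $V_i$, lateral acceleration $a_i$ and turn rate $\omega_i=a_i/V_i$. Let $R_i$ be its distance to the target divided by $V_i$, and let $\theta_i$ be its lead angle. Then
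$$\dot R_i=-\cos\theta_i,\qquad \dot\theta_i=\sigma_i-\omega_i,\qquad \sigma_i:=\frac{\sin\theta_i}{R_i}. \tag{1}$$
The speeds do not appear in (1), so all results hold for arbitrary, unequal speeds. Turn rates are measurable and locally bounded.

The command $\omega_i=2\sigma_i$ keeps the pursuer on the circle that is tangent to its velocity and passes through the target. The time-to-go along this circle, called $\tilde t_i$ in [1], and the predicted impact time are
$$\tau_i=\frac{R_i\theta_i}{\sin\theta_i},\qquad T_i=t+\tau_i .$$
We set $\tau_i=R_i$ at $\theta_i=0$ and $\tau_i=\infty$ at $\theta_i=\pi$. Note that $\tau_i\ge R_i$.

**Assumption 1.** As in [1], $\theta_i(0)\notin\{0,\pi\}$. Reflecting pursuers where necessary, we take $\theta_i(0)\in(0,\pi)$.

Put $\tau_0=\min_i\tau_i(0)$ and $t_f=\max_i\tau_i(0)$. The *leader* is a pursuer that attains this maximum. At a given instant, pursuer $i$ is

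- *early* if $\tau_i<\tau_j$ for some out-neighbour $j$;
- a *local leader* if $\tau_i>\tau_j$ for every out-neighbour $j$, which includes the case of no out-neighbours;
- *tied* otherwise.

**Definition 1 (Circle rule).** A law obeys the circle rule if, at almost every instant, each local leader uses $\omega_i=2\sigma_i$.

The definition does not restrict early or tied pursuers. They may use memory, clocks and complete knowledge of the network.

Our problem is to find the least $\Omega$ for which such a law can guarantee simultaneous interception with $|\omega_i|\le\Omega$. By scaling, only the product $\Omega\tau_0$ matters.

## IV. Cooperative guidance laws

### A. Attributes of the trajectories

For $\theta\in(0,\pi)$, write $\omega=2(1-u)\sigma$. The circle is $u=0$, the straight line is $u=1$, and $u>1$ is a turn away from the target. Define
$$g(\theta)=2(1-\theta\cot\theta)=\sum_{k\ge1}\frac{4\theta^2}{k^2\pi^2-\theta^2}.$$
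The ratio $g(\theta)/\theta^2$ increases from $2/3$, and $g(\pi/2)=2$. Since $\theta\ge\sin\theta\cos\theta$, we also have $g(\theta)\le2\sin^2\theta$ on $(0,\pi/2]$.

**Lemma 1.** *For $\theta\in(0,\pi)$,*
$$\dot\theta=(2u-1)\sigma,\qquad \dot\sigma=2u\sigma^2\cot\theta,\qquad \dot T=1+\dot\tau=u\,g(\theta). \tag{2}$$

*Proof.* The first two identities follow from (1). Differentiating $\tau=\theta/\sigma$ then gives $\dot\tau=2u-1-2u\theta\cot\theta$. ∎

The next lemma shows that, for a natural class of laws, the guarantee of [1, Theorem 1] forces the circle rule. Its proof is an indistinguishability argument of the kind that is standard in distributed computing.

**Lemma 2.** *Let each $\omega_i$ be a time-invariant function of the poses of $i$ and its out-neighbours, independent of the rest of the graph, and continuous where $i$ is a local leader. Suppose that, for all initial states satisfying Assumption 1 and all static digraphs with a globally reachable leader, closed-loop trajectories exist and all of them intercept simultaneously at $t_f$. Then the law obeys the circle rule.*

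*Proof.* Fix poses of $i$ and its out-neighbours that make $i$ a local leader. By continuity, we may assume that no lead angle is $0$ or $\pi$. Give the unseen pursuers smaller times-to-go than $i$, and let every other pursuer sense $i$. Then $i$ is the unique leader and is globally reachable.

Restarting a trajectory at a small time $t$ cannot change its impact time. Hence $T_i=\max_jT_j$ is constant for small $t$. By (2) and continuity, $u_i(0)=0$. ∎

### B. Guidance laws

We compare two laws. In each, an early pursuer uses $u=\bar u$, and all others fly their circles. The *line-and-circle law* of [1] is
$$\bar u=1. \tag{L}$$
The proposed *holding law* is
$$\bar u=\min\Big\{\frac1{g(\theta)},\ 1+\frac{\Omega}{2\sigma}\Big\}. \tag{H}$$

Under (H), an early pursuer holds its time-to-go constant if it can do so with $\omega\ge-\Omega$. Otherwise it turns away at the rate $\Omega$. The law needs no memory and no information about its neighbours beyond the comparison used by (L).

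Both laws are discontinuous, as is the signum max-consensus flow of [9], and sliding occurs at ties [1, Lemma 4]. We use the following notion of solution.

**Definition 2.** A *solution* of (L) or (H) is a trajectory with $T_i\le t_f$ for all $i$ such that, almost everywhere, $u_i=\bar u_i$ for early pursuers, $u_i=0$ for local leaders, and $0\le u_i\le\bar u_i$ for tied pursuers.

The condition $T_i\le t_f$ says that pursuers tied at the largest estimate fly their circles, as the laws prescribe. Along a solution, each $T_i$ is nondecreasing, and the leader has $T_i\equiv t_f$. Our upper bounds hold for every solution.

Solutions exist locally. To see this, use the locally Lipschitz feedback
$$u_i=\bar u_i\min\Big\{1,\ \varepsilon^{-1}\max_j(\tau_j-\tau_i)_+\Big\},$$
where $j$ ranges over $i$ and its out-neighbours. This feedback keeps $\max_iT_i$ constant. As $\varepsilon\to0$, a subsequence of the trajectories converges uniformly and the controls converge weak-*. Since (2) is affine in $u$ and strict comparisons persist for small $\varepsilon$, the limit is a solution.

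Every upper bound below will be reduced to a lower bound on the times-to-go.

**Lemma 3.** *Along a solution of (L) or (H),*
$$\sigma_i\ge\min\{\sigma_i(0),\ \pi/(2t_f)\}. \tag{3}$$
*Suppose that $0<b\le t_f$ and that, along every solution, $\tau_i\ge b$ whenever $T_i<t_f$. Then consensus is reached by time $t_f-b$, all pursuers first reach the target at $t_f$, and $\omega_i\le2\pi/b$.*

*Proof.* By (2), $\sigma_i$ is nondecreasing while $\theta_i\le\pi/2$. At other times, $\sigma_i=\theta_i/\tau_i\ge\pi/(2t_f)$. This gives (3).

On $[0,t_f-b]$, every $\tau_i$ is at least $b$. Thus $R_i\ge2b/\pi$ when $\theta_i\le\pi/2$, and $R_i$ increases at other times. Together with (3), this bounds $R_i$ and $\sin\theta_i=\sigma_iR_i$ away from zero. The solution therefore continues to time $t_f-b$, and $\omega_i\le2\sigma_i\le2\pi/b$ until then.

At time $t_f-b$, the inequalities $\tau_i\ge b$ and $T_i\le t_f$ force $T_i=t_f$ for all $i$. Afterwards every pursuer flies its circle, on which $\sigma_i$ is constant. ∎

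By construction, $\omega_i\ge0$ under (L) and $\omega_i\ge-\Omega$ under (H). Lemma 3 therefore controls $|\omega_i|$.

## V. Turn rate in static graphs

### A. Propagation along a path

The *depth* $D\le n-1$ of a graph is the largest directed distance from a pursuer to the leader. The first lemma passes a lower bound on the time-to-go from each pursuer to those that sense it.

**Lemma 4.** *Consider a solution of (L) or (H) on a static digraph with a globally reachable leader. Let $\tau_0=b_0\ge b_1\ge\dots\ge b_D>0$. Suppose that, for each $k\ge1$, a pursuer that starts an interval with $\tau\ge b_{k-1}$ and is early in its interior keeps $\tau\ge b_k$ on that interval. Then $\tau_i\ge b_D$ whenever $T_i<t_f$.*

*Proof.* We show by induction that a pursuer $i$ at distance $k$ from the leader has $\tau_i\ge b_k$ whenever $T_i<t_f$. For $k=0$ there is nothing to prove.

Let $j$ be an out-neighbour of $i$ at distance $k-1$. Suppose that $T_i(t)<t_f$ and $\tau_i(t)<b_{k-1}$, and let $t'<t$ be the last time at which $\tau_i=b_{k-1}$. At each instant of $(t',t]$, either $T_j=t_f>T_i$, or $\tau_j\ge b_{k-1}>\tau_i$. So $i$ is early on this interval, and $\tau_i(t)\ge b_k$. ∎

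The lower bounds use a staircase of initial estimates that rises with the distance from the leader. Each follower is held on its circle until its predecessor catches up with it, so it starts to manoeuvre closer to the target than its predecessor did.

Precisely, take $1\le m\le n-1$, times $0=t_1<\dots<t_m$ and numbers $c_1,\dots,c_m>0$. On the graph $\mathcal P_n$, set
$$\tau_k(0)=t_k+c_k\quad(k\le m),\qquad \tau_n(0)=t_m+2c_m. \tag{4}$$
Any remaining pursuers have the same initial $(R,\theta)$ as pursuer 1.

**Lemma 5.** *Suppose that the law obeys the circle rule and that the following holds for each $k<m$.*

*(S) If pursuer $k$ flies its circle until $t_k$, then throughout $[0,t_{k+1}]$ it stays away from the target and has $T_k<\tau_{k+1}(0)$.*

*Then pursuer $n$ is the leader and arrives at $t_f=t_m+2c_m$. If $|\omega_m|\le1/c_m$ almost everywhere, pursuer $m$ does not arrive within $c_m/2$ of $t_f$.*

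*Proof.* By (S) at $t=0$ and (4), pursuer $n$ is the leader. It has no out-neighbour, so it flies its circle throughout.

We claim that pursuer $k\le m$ flies its circle until $t_k$. This is trivial for $k=1$. Assume it for some $k<m$, and suppose that $t\le t_{k+1}$ is the first time at which $T_{k+1}\le T_k$. Before $t$, pursuer $k+1$ is a local leader, so $T_{k+1}(t)=\tau_{k+1}(0)$. By (S), this exceeds $T_k(t)$, a contradiction. The claim follows, and hence $R_m(t_m)\le\tau_m(t_m)=c_m$.

Suppose that pursuer $m$ arrives at $t_m+L$, where $3c_m/2\le L\le5c_m/2$. Project its displacement onto its heading at time $t_m+L/2$, as in the classical chord comparison of Schur. Using $\cos y\ge1-y^2/2$, we get
$$R_m(t_m)\ge\int_{-L/2}^{L/2}\Big(1-\frac{s^2}{2c_m^2}\Big)ds=L\Big(1-\frac{L^2}{24c_m^2}\Big)\ge\frac32\cdot\frac{71}{96}\,c_m>c_m .$$
This is a contradiction. ∎

### B. Straight lines and circles

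**Theorem 1.** *Consider static digraphs with a globally reachable leader, and initial states with $\tau_i(0)\in[\tau_0,2\tau_0]$ and $\theta_i(0)\in[1/8,1/4]$.*

*(a) There is such an initial state on $\mathcal P_n$ with the following property. Every law that obeys the circle rule, keeps $0\le u_i\le1$ and achieves simultaneous interception uses a turn rate greater than $2^{2^{n-2}}/(2\tau_0)$.*

*(b) On all such graphs and from all such states, (L) achieves simultaneous interception with $|\omega_i|\le40^{2^{n-1}}/\tau_0$.*

*Proof.* (a) In (4), take $m=n-1$ and
$$c_k=2\tau_0\,2^{-2^{k-1}},\qquad t_{k+1}=t_k+c_k-\tfrac12c_{k+1},\qquad \theta_i(0)=\frac{\tau_i(0)}{8\tau_0}.$$
Then $\tau_1(0)=\tau_0$ and $\tau_{k+1}(0)=\tau_k(0)+c_{k+1}/2$ for $k<m$. Since $c_{k+1}\le c_k/2$, we have $t_f\le2\tau_0$, so the initial state is admissible.

To verify (S), measure time from $t_k$. Since $\sigma$ is constant on the circle, pursuer $k$ then has lead angle $\vartheta=c_k/(8\tau_0)\le1/8$ and range $\rho=c_k\sin\vartheta/\vartheta$. Put $h=\rho\sin\vartheta\le c_k\vartheta$. As $c_{k+1}=4c_k\vartheta$, the duration $s=t_{k+1}-t_k$ equals $c_k(1-2\vartheta)$. Therefore
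$$\rho-s\ge c_k(2\vartheta-\vartheta^2/6)>h .$$

While $\theta\le\pi/2$,
$$\frac{d}{dt}(R\sin\theta)=2(u-1)\sin\theta\cos\theta\le0 .$$
Since $R\ge\rho-t>0$, it follows that $\sin\theta\le h/(\rho-t)<1$. Thus $\theta$ stays below $\pi/2$ on $[0,s]$, and it stays positive because $\sigma$ is nondecreasing.

By (2), $\dot T_k\le2\sin^2\theta$. The increase of $T_k$ is therefore at most
$$\int_0^s\frac{2h^2}{(\rho-t)^2}\,dt<2h\le\tfrac12c_{k+1}.$$
This is (S). By Lemma 5, simultaneous interception needs a turn rate greater than $1/c_{n-1}=2^{2^{n-2}}/(2\tau_0)$.

(b) By (3), $\sigma_i\ge1/(16\tau_0)$. Consider a straight segment that starts with $\tau\ge b$. If it starts with $\theta\ge\pi/2$, then $\tau$ increases along it. Otherwise, $\tau\ge R$ stays at least as large as the initial value of $R\sin\theta$, which is
$$\frac{\tau\sin^2\theta}{\theta}\ge\frac{4\sigma\tau^2}{\pi^2}\ge\frac{b^2}{40\tau_0}.$$
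So Lemma 4 applies with $b_k=40^{1-2^k}\tau_0$. Lemma 3 gives $|\omega_i|\le2\pi/b_D\le40^{2^{n-1}}/\tau_0$. ∎

Part (a) shows that a better rule for switching early pursuers between lines and circles cannot remove the doubly exponential growth. We now allow arbitrary manoeuvres.

### C. Arbitrary manoeuvres

In the remaining lemmas and proofs, time is measured in units of $1/\Omega$, so that $\Omega=1$. The next lemma limits the delay that a pursuer pointing almost at the target can create in a short time.

**Lemma 6.** *Let $c>0$, $r=3/(c^2+9/2)$ and $s=rc$. There is $\eta>0$ with the following property. If $\tau(0)=c$, $|\theta(0)|\le\eta$ and $|\omega|\le1$, then $R>0$ and $t+\tau(t)<c+s/2$ on $[0,s]$.*

*Proof.* Note that $r<2/3$. Put $\lambda=(1-r/2)/(1-r)$ and $q(t)=\lambda^2t^2/6$. Since $rc^2=3(1-3r/2)$, we have $q(s)=\lambda^2r(1-3r/2)/2$. The identity
$$(1-\tfrac r2)^2(1+\tfrac r2)(1-\tfrac{3r}2)=(1-r)^2-\tfrac12(1-r)r^2-\tfrac3{16}r^4$$
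shows that $\lambda^2(1+r/2)(1-3r/2)<1$. Hence
$$q(s)<\frac r{2+r}. \tag{5}$$

In what follows, the constants in $O(\eta)$ depend only on $c$. Let $\rho=R(0)=c-O(\eta)$ and $\phi=|\theta|$. For small $\eta$, we have $R\ge\rho-t>0$ on $[0,s]$. By (1), $\dot\phi\le1+\phi/(\rho-t)$, that is,
$$\frac d{dt}\big[(\rho-t)\phi\big]\le\rho-t .$$
Integration gives $\phi\le\lambda t+O(\eta)$. From $\dot R\le-1+\phi^2/2$ and $\sin\phi/\phi\ge1-\phi^2/6$, we obtain
$$R\le c-t\,(1-q(t))+O(\eta),\qquad \frac{\sin\phi}{\phi}\ge1-q(t)-O(\eta).$$
Therefore $t+\tau\le c/(1-q(s))+O(\eta)$. By (5), this is less than $c+s/2$ when $\eta$ is small. ∎

**Theorem 2.** *Let $z=(\Omega\tau_0)^2$ satisfy $z+6\ln z\le3n-5$. This holds in particular if $z\le3n-6\ln n-12$. Then there is an initial state on $\mathcal P_n$, with $\tau_i(0)\in[\tau_0,2\tau_0]$ and small positive lead angles, that has the following property. Under every law that obeys the circle rule and $|\omega_i|\le\Omega$, some pursuer fails to arrive within $\frac13\min\{\tau_0,1/\Omega\}$ of the leader's impact time.*

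*Proof.* Define
$$c_1=\tau_0,\qquad r_k=\frac3{c_k^2+9/2},\qquad c_{k+1}=c_k\Big(1-\frac{r_k}2\Big),\qquad t_k=2(c_1-c_k).$$
Let $\Phi(c)=c^2+12\ln c$. Since $r_kc_k^2=3-9r_k/2$,
$$\Phi(c_k)-\Phi(c_{k+1})\ge\Big(3-\frac{9r_k}2\Big)\Big(1-\frac{r_k}4\Big)+6r_k\ge3 .$$
By hypothesis $\Phi(c_1)\le3n-5$, so $\Phi(c_{n-1})\le1$, which means $c_{n-1}\le1$. Let $m\le n-1$ be the first index with $c_m\le1$. Since $c_{k+1}>2c_k/3$, we have $c_m\ge\min\{c_1,2/3\}$.

Use the initial estimates (4), for which $t_f=2\tau_0$. For $k<m$,
$$t_{k+1}-t_k=r_kc_k,\qquad \tau_{k+1}(0)-\tau_k(0)=\tfrac12r_kc_k .$$
Choose all initial lead angles positive and below the values of $\eta$ that Lemma 6 gives for $c_1,\dots,c_m$. The lead angle decreases along a circle, so Lemma 6 applies to pursuer $k$ at time $t_k$ and yields (S).

Finally, $|\omega_m|\le1\le1/c_m$. By Lemma 5, pursuer $m$ does not arrive within $c_m/2\ge\frac13\min\{c_1,1\}$ of $t_f$. ∎

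In this example, each follower uses up about 3 units of $\tau^2$. We next show that the holding law never uses more. Put
$$w=\frac{\tau\theta}3=\frac{\sigma\tau^2}3 .$$

**Lemma 7.** *Along a solution of (H) with $\Omega=1$, the following hold.*

*(a) We have $-1\le\dot\tau\le0$. Once $\theta\le\pi/2$, this inequality persists and $\sigma$ is nondecreasing.*

*(b) At almost every instant at which a pursuer is early and $\dot\tau<0$,*
$$w\le1+\dot\tau<1,\qquad \dot w\ge\tau/3,\qquad \dot\sigma\ge1/\tau .$$

*(c) Let $b>\sqrt7$. A pursuer that starts an interval with $\tau\ge b$ and is early in its interior keeps $\tau^2\ge b^2-3$ on that interval.*

*Proof.* (a) The bounds on $\dot\tau$ follow from $0\le u\le1/g$. If $\theta>\pi/2$, then $u<1/2$, so $\dot\theta<0$. The monotonicity of $\sigma$ follows from (2).

(b) Here $u=\bar u<1/g$, so $u=1+\tau/(2\theta)$ and $\dot\theta=1+\sigma$. Since $g\ge2\theta^2/3$, we get $1+\dot\tau=ug\ge w$. Moreover,
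$$3\dot w=(1+\dot\tau)\theta+\tau\ge\tau,\qquad \dot\sigma=\frac{\dot\theta-\sigma\dot\tau}{\tau}\ge\frac1\tau .$$

(c) Consider $W=\tau^2-3(1-w)_+^2$ for as long as $\tau\ge2$. There are three cases.

- If $\dot\tau<0$, part (b) gives $\dot W\ge-2\tau(1-w)+6(1-w)\tau/3=0$.
- If $\dot\tau=0$ and $w<1$, then $\theta<3/2$ and $u=1/g>1/2$. So $\theta$, $w$ and $W$ increase.
- If $\dot\tau=0$ and $w\ge1$, then $\dot W=0$.

Hence $\tau^2\ge W\ge b^2-3>4$. In particular, $\tau$ never reaches 2, and the bound holds on the whole interval. ∎

**Theorem 3.** *Consider a static digraph of depth $D$ with a globally reachable leader, and any initial state satisfying Assumption 1. If*
$$(\Omega\tau_0)^2\ge3D+4\pi^2,$$
*then every solution of (H) has $|\omega_i|\le\Omega$ and achieves simultaneous interception at $t_f$.*

*Proof.* By Lemma 7(c), Lemma 4 applies with $b_k=\sqrt{\tau_0^2-3k}\ge2\pi$. Lemma 3 with $b=b_D$ completes the proof. ∎

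## VI. Turn rate in switching graphs

When the graph switches, the distance to the leader no longer orders the pursuers, and one pursuer may hold the team back several times. We show that all its contributions occur at nearly the same time-to-go. Its total cost is therefore still about 3 units of $\tau^2$.

**Theorem 4.** *Consider a switching digraph in which the leader is globally reachable at every instant, and any initial state satisfying Assumption 1. If*
$$(\Omega\tau_0)^2\ge3n+37n^{3/4},$$
*then every solution of (H) has $|\omega_i|\le\Omega$ and achieves simultaneous interception at $t_f$.*

*Proof.* Define $b,c>0$ by $b^2=34n^{3/4}$ and $c^2=3n+37n^{3/4}$. Then $b>2\pi$, and $3c<b^2$ because $c^2\le40n$. Let $\mu=\min_i\tau_i$. We have $\mu(0)\ge c$ and $-1\le\dot\mu\le0$.

By Lemma 3, it suffices to show that $\mu>b$ whenever $t+\mu<t_f$. Suppose not. Then $\mu$ falls from $c$ to $b$ on an interval $I$ on which $t+\mu<t_f$.

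*Step 1: charging the decrease of $\mu$.* Call $i$ a minimiser when $\tau_i=\mu$. At almost every instant, each minimiser has $\dot\tau_i=\dot\mu$. On $I$, the leader is not a minimiser. A path from a minimiser to the leader must therefore leave the set of minimisers, so some minimiser is early.

Assign almost every $t\in I$ with $\dot\mu<0$ to the early minimiser of least index. This gives disjoint measurable sets $A_1,\dots,A_n$, and Lemma 7(b) applies to pursuer $j$ on $A_j$. In particular, $\theta_j<3/b<\pi/2$ there. By Lemma 7(a), $\sigma_j$ is nondecreasing from $\inf A_j$ onwards.

*Step 2: two estimates.* Let $J\subseteq I$ be an interval on which $\mu$ falls from $\alpha$ to $\beta$. Let $\ell_j(t)$ be the measure of the part of $A_j\cap J$ before $t$. For $t\in A_j\cap J$, Lemma 7(b) gives $\sigma_j(t)\ge\ell_j(t)/\alpha$, and hence
$$1+\dot\mu\ge w_j\ge\frac{\beta^2\ell_j(t)}{3\alpha}. \tag{6}$$
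The decrease of $\mu^2$ charged to $j$ therefore satisfies
$$\int_{A_j\cap J}(-2\mu\dot\mu)\,dt\le2\alpha\int_0^\infty\Big(1-\frac{\beta^2\ell}{3\alpha}\Big)_+d\ell=\frac{3\alpha^2}{\beta^2}. \tag{7}$$
Since $\dot\mu\ge-1$, we also have $\sum_j|A_j\cap J|\ge\alpha-\beta$. Integrating (6) and applying the Cauchy–Schwarz inequality gives
$$\int_J(1+\dot\mu)\,dt\ge\frac{\beta^2}{6\alpha}\sum_j|A_j\cap J|^2\ge\frac{\beta^2(\alpha-\beta)^2}{6\alpha n}. \tag{8}$$

*Step 3: each pursuer is charged over a narrow range of $\mu$.* Fix $i$ with $A_i\neq\emptyset$. Let $J_i=[\inf A_i,\sup A_i]$, and let $\alpha\ge\beta$ now be the values of $\mu$ at its ends. By continuity, $\tau_i=\mu$ and $w_i\le1$ at both ends. The monotonicity of $\tau_i$ and $\sigma_i$ then gives, throughout $J_i$,
$$\tau_i\le\alpha,\qquad \sigma_i\le3/\beta^2,\qquad \theta_i=\sigma_i\tau_i\le3c/b^2<1 .$$

For $\theta\le1$, we have $g(\theta)\le0.72\,\theta^2$ and $\theta\cot\theta\ge0.64$. By (2), $\tau^3\frac d{dt}\sigma^2=4u\theta^3\cot\theta$. Thus $\dot T_i\le\frac13\alpha^3\frac d{dt}\sigma_i^2$ on $J_i$, and
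$$\int_{J_i}(1+\dot\mu)\,dt=\int_{J_i}\dot T_i\,dt\le\frac{3\alpha^3}{\beta^4}. \tag{9}$$

Put $x=\max\{\beta/\alpha,1/2\}$. Apply (8) to an initial part of $J_i$ on which $\mu$ falls from $\alpha$ to $x\alpha$. Since $1+\dot\mu\ge0$, comparison with (9) yields
$$x(1-x)\le\frac{\sqrt{18n}}{b^2}<\frac{n^{-1/4}}8 .$$
As $x\ge1/2$, this gives $1-x<n^{-1/4}/4$. Hence $x>1/2$, so $x=\beta/\alpha$. By the convexity of $y\mapsto(1-y/4)^{-2}$ on $[0,1]$,
$$\frac{\alpha^2}{\beta^2}\le1+\tfrac79n^{-1/4}.$$

*Step 4: summation.* Apply (7) with $j=i$ and $J=J_i$, and sum over $i$. This gives
$$3n+3n^{3/4}=c^2-b^2\le3n+\tfrac73n^{3/4},$$
a contradiction. ∎

Let $\kappa_n$ be the infimum of the values of $\Omega\tau_0$ at which some law obeying the circle rule and $|\omega_i|\le\Omega$ guarantees simultaneous interception. The guarantee must cover all initial states that satisfy Assumption 1 and have smallest time-to-go $\tau_0$, and all static digraphs with a globally reachable leader. Define $\kappa_n^{\rm sw}$ in the same way for the switching digraphs of Theorem 4. Theorems 2–4 combine as follows.

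**Corollary 1.** *For every $n\ge2$,*
$$3n-6\ln n-12\le\kappa_n^2\le3n+37,\qquad \kappa_n^2\le(\kappa_n^{\rm sw})^2\le3n+37n^{3/4}.$$
*In particular, $\kappa_n=\sqrt{3n}+o(1)$ and $\kappa_n^{\rm sw}=(1+o(1))\sqrt{3n}$.*

**Remark 1.** The lower bounds rely on the circle rule and on directed sensing. They do not cover laws that break the rule, for example by comparing a different estimate or by relaying the leader's estimate in messages. They make no claim about undirected graphs. Theorem 1(a) concerns exact simultaneity and uses very small gaps between the initial estimates. The timing error in Theorem 2 is at least $1/(3\Omega)$ whenever $\Omega\tau_0\ge1$.

## VII. Numerical examples

The values below are evaluations of the proved bounds.

### Case 1: Small teams

Let $\tau_0=10$ s. For $n=5$, the example of Theorem 1 has the initial times-to-go
$$10,\quad12.5,\quad13.125,\quad13.1640625,\quad13.2421875\ \text{s},$$
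with lead angles between $7^\circ$ and $10^\circ$. The table compares the turn rate that (L) must exceed on the example of Theorem 1 with a limit that suffices for (H) in every static engagement with a globally reachable leader and the same $\tau_0$.

| $n$ | (L) exceeds (rad/s) | (H) succeeds with (rad/s) |
|---|---|---|
| 4 | 0.8 | 0.70 |
| 5 | 12.8 | 0.72 |
| 6 | 3276 | 0.74 |
| 7 | $2.1\times10^8$ | 0.76 |

### Case 2: Large teams

Theorems 2 and 3 give $16.1\le\kappa_{100}\le18.4$ and $54.2\le\kappa_{1000}\le55.2$. For $n=1000$, no law that obeys the circle rule can lower the worst-case limit of (H) on static digraphs by as much as 2%.

## VIII. Conclusion

We have determined how far the turn rate of the max-consensus law of [1] can be reduced while its circle rule is kept. With straight lines and circles, the worst case on static digraphs is doubly exponential in the number of pursuers. With arbitrary manoeuvres, the optimum is $(\sqrt{3n}+o(1))/\tau_0$. It is attained by letting early pursuers hold their times-to-go as nearly constant as the limit permits. Switching does not change the leading constant, provided that the leader remains globally reachable.

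The lower-order terms remain to be determined, as does the optimal turn rate under the circle rule when sensing is bidirectional or the leader is temporarily unreachable.

## References

[1] K. P. Singh, A. K. Rao and T. Tripathy, "Finite time max-consensus for simultaneous target interception in switching graph topologies," arXiv:2504.15803, 2025.

[2] I.-S. Jeon, J.-I. Lee and M.-J. Tahk, "Homing guidance law for cooperative attack of multiple missiles," *J. Guid. Control Dyn.*, vol. 33, 2010.

[3] B. Zadka, T. Tripathy, R. Tsalik and T. Shima, "Consensus-based cooperative geometrical rules for simultaneous target interception," *J. Guid. Control Dyn.*, vol. 43, pp. 2425–2432, 2020.

[4] R. Tsalik and T. Shima, "Circular impact-time guidance," *J. Guid. Control Dyn.*, vol. 42, 2019.

[5] Z. Xiao, Y. Lu, W. Yao, M. Liu and Y. Wang, "Simultaneous arrival control for distributed multi-robot systems with curvature and constant-speed constraints," arXiv:2607.14781.

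[6] N. Ryzhov Rando, J. Bautista Villar, W. Yao and H. Garcia de Marina, "Steering to arrive on time: Time-aware guiding vector fields," arXiv:2612.42298.

[7] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," arXiv:1112.4011.

[8] E. Tegling, B. Bamieh and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

[9] J. Cortés, "Distributed algorithms for reaching consensus on general functions," *Automatica*, vol. 44, 2008.
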